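# Large Deviations of Random Recurrent Neuronal Networks with Bounded Transfer Functions: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the empirical measure of a network with independent Gaussian couplings obeys a large deviation principle with the Kullback–Leibler rate function of van Meegen, Kühn, and Helias. The result concerns the disorder-averaged law, on any finite time interval and for finitely many populations. The transfer function is bounded and continuous. If it is Lipschitz and the potential is semiconvex, the noise may vanish. With noise, any potential that gives a well-posed single unit is allowed. The proof rounds trajectories to a finite alphabet, on which causality yields an exact product formula. The rate function equals the effective action at every derivative of the limiting cumulant-generating functional, and everywhere if it is convex. Examples show that neither boundedness nor convexity can simply be dropped.

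---

***Introduction.–*** In a large network with random asymmetric couplings, each unit behaves as if it were driven by a Gaussian input whose covariance is set by the activity of all units [1]. Large deviations theory measures how unlikely a departure from this self-consistent state is. Van Meegen, Kühn, and Helias [2] obtained the rate function for general potentials, transfer functions, and populations. It is the Kullback–Leibler divergence between the observed statistics and those of a single unit driven by the corresponding Gaussian input. Their derivation is a formal saddle-point calculation, and it assumes that the rate function is convex.

Rigorous work began with Ben Arous and Guionnet [3], who treated bounded spins on short time intervals. Guionnet [4] established the mean-field limit for all times. The method was adapted to neuronal networks in discrete time [5] and in continuous time, where Cabana and Touboul [6] proved an upper bound on compact sets for all times. Faugeras, MacLaurin, and Tanré [7] proved a full principle for all times by deriving and approximating a stochastic equation for the averaged network. Further developments appear in [8] and are reviewed in [9]. These proofs start from the density of the network with respect to uncoupled noisy units. They need nondegenerate noise, and much of their length goes into controlling that density.

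We replace the density by counting. If every unit transmits a rounded, slightly delayed copy of its trajectory, the probability of each outcome is an explicit product. A single Gronwall estimate then removes the rounding. For Lipschitz transfer functions and semiconvex potentials, the argument uses no stochastic calculus and includes the noiseless network of [1]. To our knowledge, that case has not been proved before.

After stating the result, we solve the rounded network and pass to the limit for one population. We then treat the effective action and several populations.

***Model.–*** The units of population $\alpha$ obey

$$\tau_\alpha\dot x_i^\alpha=-U_\alpha'(x_i^\alpha)+\sum_\beta\sum_{j=1}^{N_\beta}J_{ij}^{\alpha\beta}\phi(x_j^\beta)+\xi_i^\alpha,\qquad 0\le t\le T. \tag{1}$$

Here $\tau_\alpha>0$, the couplings are centered Gaussians of variance $g_{\alpha\beta}^2/N_\beta$, and the $\xi_i^\alpha$ are white noises of intensity $2D_\alpha$. The initial values have an arbitrary law in each population. All these variables are independent, and $\mathbb P$ denotes their joint law.

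We first take one population. Dividing by $\tau$ lets us set $\tau=1$. The potential is defined on an open interval $I\subseteq\mathbb R$ that contains the initial values. We assume that $\phi:\mathbb R\to\mathbb R$ is bounded and continuous, and that one of the following holds.

- **(L)** $D\ge0$ and $\phi$ is Lipschitz. The potential is $C^1$, tends to infinity at finite endpoints of $I$, and is semiconvex: $U(x)+\kappa x^2/2$ is convex for some $\kappa\ge0$.
- **(N)** $D>0$, and the uncoupled unit has a pathwise unique strong solution on $[0,T]$.

Condition (L) covers all the examples in [2]. This includes $U=-\ln(A^2-x^2)$ with $\phi(x)=x$, since $\phi$ may be clipped outside $I$. The main text gives the proof under (L), and Appendix B gives the changes for (N).

Paths lie in $\mathcal C=C([0,T])$. Write $\|x\|_t=\sup_{s\le t}|x(s)|$ and $d_t(x,x')=\min(1,\|x-x'\|_t)$. We metrize weak convergence of laws on $\mathcal C$ by $\operatorname{dist}(\mu,\nu)=\inf\mathbb E\,d_T(x,x')$, where the infimum runs over couplings. Open balls are denoted by $B_r(\mu)$.

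For a law $\mu$, let $h$ be an independent centered Gaussian process with covariance $g^2C_\mu$, where

$$C_\mu(t,s)=\int\phi(x(t))\,\phi(x(s))\,\mu(dx).$$

Let $Q_\mu$ be the law of the single unit $\dot x=-U'(x)+h+\xi$. In the notation of [2], $Q_\mu=\langle\delta(\dot x+U'(x)-\eta)\rangle_\eta$ with $\eta=h+\xi$.

**Theorem 1.** *Let $\phi$ be bounded and continuous, and assume (L) or (N). For every $g$ and every finite $T$, the empirical measure $\mu_N=N^{-1}\sum_i\delta_{x_i}$ satisfies a large deviation principle under $\mathbb P$, with speed $N$ and good rate function*

$$H(\mu)=\mathrm{KL}(\mu\,\|\,Q_\mu). \tag{2}$$

That is, $H$ has compact level sets, and $N^{-1}\ln\mathbb P(\mu_N\in F)$ is asymptotically at most $-\inf_FH$ for closed $F$ and at least $-\inf_FH$ for open $F$.

We use three standard properties of the divergence $\mathrm{KL}(\rho\|\lambda)=\int\ln(d\rho/d\lambda)\,d\rho$, which is infinite unless $\rho\ll\lambda$ [10]. It is jointly lower semicontinuous. It does not increase when the same measurable map is applied to both laws (*data processing*). It also satisfies the *entropy inequality*

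$$\int F\,d\rho\le \mathrm{KL}(\rho\|\lambda)+\ln\int e^F d\lambda. \tag{3}$$

Put $w(t)=x(0)+\int_0^t\xi$, and let $\Psi(w,h)$ be the trajectory of a unit with input $h$. The network is then $x_i=\Psi(w_i,(J\phi(x))_i)$. Appendix A constructs $\Psi$ and checks three routine facts.

1. *Causal dependence.* For a constant $c$,
$$\|\Psi(w,h)-\Psi(w,h')\|_t\le c\int_0^t|h-h'|. \tag{4}$$
2. *Continuity.* The map $\mu\mapsto Q_\mu$ is continuous.
3. *Exponential tightness.* For each $M$ there are $R<\infty$ and a compact set $\mathcal K$ of laws such that, for large $N$,
$$\mathbb P(G^c)\le e^{-MN},\qquad G=\{\|J\|\le R,\ \mu_N\in\mathcal K\}, \tag{5}$$
where $\|J\|$ is the operator norm.

***Rounded network.–*** Fix $n\ge1$, and put $t_k=kT/n$ and $t_{-1}=0$. For $u\in[0,1]$, let $[z]_u$ be the number $\lfloor nz+u\rfloor/n$ clipped to $[-n,n]$. Let $\pi(x,u)$ be the piecewise linear path with value $[x(t_{k-1})]_u$ at $t_k$, for $0\le k\le n$.

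These paths form a finite alphabet $\mathcal A_n\subset\mathcal C$. The restriction of $\pi(x,u)$ to $[0,t_{k+1}]$ depends only on $u$ and on $x$ up to time $t_k$. Moreover,

$$\|\pi(x,u)-\pi(x',u)\|_t\le\|x-x'\|_t+\tfrac1n,\qquad d_T(x,\pi(x,u))\le\delta_n(x), \tag{6}$$

where

$$\delta_n(x)=\min\Big(1,\ \tfrac1n+\sup_{|t-s|\le2T/n}|x(t)-x(s)|+(\|x\|_T-n)_+\Big).$$

The continuous functions $\Delta_n(\mu)=\|\delta_n\|_{L^2(\mu)}$ decrease to zero. By Dini's theorem, they do so uniformly on compact sets of laws.

Let $q_\nu$ be the law of $\pi(x,u)$ when $x\sim Q_\nu$ and $u$ is independent and uniform. The map $\pi$ is locally constant unless some $nx(t_k)+u$ is an integer, which has probability zero. Hence $\nu\mapsto q_\nu$ is continuous. This is the only purpose of the random offset $u$. For a law $\nu$ on $\mathcal A_n$, set

$$H_n(\nu)=\mathrm{KL}(\nu\,\|\,q_\nu).$$

With independent uniform offsets $u_i$, the rounded network is defined by

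$$a_i=\pi\big(\Psi(w_i,(J\phi(a))_i),\,u_i\big),\qquad i=1,\dots,N. \tag{7}$$

The right side on $[0,t_1]$ does not involve $a$, and on $[0,t_{k+1}]$ it involves $a$ only up to $t_k$. So (7) has exactly one solution. Let $\nu_N$ be its empirical measure. The possible empirical measures of $N$ letters are called *types*, and there are at most $(N+1)^{|\mathcal A_n|}$ of them.

**Lemma 1.** *For every type $\nu$,*

$$(N+1)^{-|\mathcal A_n|}e^{-NH_n(\nu)}\le\mathbb P(\nu_N=\nu)\le e^{-NH_n(\nu)}.$$

*Proof.* Fix $b\in\mathcal A_n^N$ of type $\nu$. By uniqueness, $a=b$ exactly when $b$ solves (7). Since $b$ is deterministic, the inputs $(J\phi(b))_i$ are independent centered Gaussian processes with covariance $g^2C_\nu$. The $N$ equations are therefore independent events, and

$$\mathbb P(a=b)=\prod_{i=1}^Nq_\nu(b_i). \tag{8}$$

Thus $\mathbb P(\nu_N=\nu)$ is the probability that $N$ independent draws from $q_\nu$ have type $\nu$. The stated bounds are the elementary multinomial estimate for that probability [11, Lemma 2.1.9]. ∎

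***Removing the rounding.–*** We allow the units to be labeled by any probability space $(\Omega,\rho)$, with data $w,u$ defined on it and a bounded operator $\mathcal J$ on $L^2(\rho)$ as connectivity. For a path-valued variable $X$, let $\mathcal J\phi(X)$ be a jointly measurable version of $t\mapsto\mathcal J[\phi(X(t))]$. The exact and rounded equations become

$$X=\Psi(w,\mathcal J\phi(X)),\qquad a=\pi\big(\Psi(w,\mathcal J\phi(a)),u\big). \tag{9}$$

The second is solved step by step, as before. The finite network is the case of uniform measure on $\{1,\dots,N\}$.

Choose $L$ such that $|\phi(z)-\phi(z')|\le L\min(1,|z-z'|)$.

**Lemma 2.** *Let $X$ and $a$ solve (9), with laws $\mu$ and $\nu$ under $\rho$. If $\|\mathcal J\|\le R$, then*

$$\operatorname{dist}(\mu,\nu)\le2e^{cRLT}\Delta_n(\mu).$$

*Proof.* Insert $\pi(X,u)$ between $X$ and $a$. By (4), (6), and $1/n\le\delta_n$,

$$d_t(X,a)\le2\delta_n(X)+c\int_0^t\big|\mathcal J[\phi(X(s))-\phi(a(s))]\big|\,ds.$$

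Hence $f(t)=\|d_t(X,a)\|_{L^2(\rho)}$ satisfies $f(t)\le2\Delta_n(\mu)+cRL\int_0^tf$. Apply Gronwall's inequality and $\operatorname{dist}(\mu,\nu)\le f(T)$. ∎

On the event $G$, Lemma 2 bounds $\operatorname{dist}(\mu_N,\nu_N)$ by $2e^{cRLT}\max_{\mathcal K}\Delta_n$, which tends to zero as $n\to\infty$. Given $M$ and $r>0$, we thus have for all large $n$ and $N$

$$\begin{aligned}\mathbb P(\mu_N\in B_r(\mu))&\le\mathbb P(\nu_N\in B_{2r}(\mu))+e^{-MN},\\ \mathbb P(\nu_N\in B_r(\mu))&\le\mathbb P(\mu_N\in B_{2r}(\mu))+e^{-MN}.\end{aligned} \tag{10}$$

For the lower bound we must approximate $\mu$ without increasing its cost. Rounding $\mu$ directly changes the covariance, which without noise may change the cost drastically. Instead, we realize $\mu$ as the exact activity of an infinite network and round that network.

**Lemma 3.** *If $H(\mu)<\infty$, there are laws $\nu^n$ on $\mathcal A_n$ with $\nu^n\to\mu$ and $H_n(\nu^n)\le H(\mu)$.*

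*Proof.* Let $\mathfrak H=L^2(\mu)\oplus\ell^2(\mathbb N)$. Take a standard probability space $(\Omega,\lambda)$ carrying $w$, $u$, and a sequence of standard normal variables, all independent. Assigning these normal variables to an orthonormal basis of $\mathfrak H$ defines a linear map $v\mapsto Z(v)$. The $Z(v)$ are jointly centered Gaussian with covariance $\langle v,v'\rangle$.

Let $v_t\in L^2(\mu)$ be the function $x\mapsto\phi(x(t))$. Since $\langle v_t,v_s\rangle=C_\mu(t,s)$, the path $X=\Psi(w,gZ(v_\cdot))$ has law $Q_\mu$ under $\lambda$. Define

$$d\rho=\frac{d\mu}{dQ_\mu}(X)\,d\lambda .$$

Then $X$ has law $\mu$ under $\rho$, and $\mathrm{KL}(\rho\|\lambda)=H(\mu)$.

The map $f(X)\mapsto f$ is an isometry from a closed subspace of $L^2(\rho)$ onto $L^2(\mu)$. Extend it to a linear isometry $V:L^2(\rho)\to\mathfrak H$ by embedding the orthogonal complement in $\ell^2(\mathbb N)$. Set

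$$\mathcal JF=gZ(VF).$$

This variable is defined $\lambda$-almost everywhere, hence $\rho$-almost everywhere. For a unit vector $v$, applying (3) to $Z(v)^2/4$ gives

$$\int Z(v)^2\,d\rho\le4H(\mu)+2\ln2. \tag{11}$$

So $\mathcal J$ is bounded on $L^2(\rho)$. Because $V\phi(X(t))=v_t$, the path $X$ solves the first equation in (9). Let $a$ solve the second, and let $\nu^n$ be its law under $\rho$. Lemma 2 gives $\nu^n\to\mu$.

The vectors $V\phi(a(t))$ are nonrandom elements of $\mathfrak H$ with inner products $C_{\nu^n}(t,s)$. Under $\lambda$, the process $h(t)=gZ(V\phi(a(t)))$ is therefore centered Gaussian with covariance $g^2C_{\nu^n}$ and independent of $(w,u)$. Consequently, $\pi(\Psi(w,h),u)$ has law $q_{\nu^n}$ under $\lambda$. Under $\rho$, the same variable equals $a$ and has law $\nu^n$. Data processing gives

$$H_n(\nu^n)\le\mathrm{KL}(\rho\|\lambda)=H(\mu).\qquad∎$$

***Rate function.–*** We now prove Theorem 1 under (L).

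*Upper bound.* Let $M<H(\mu)$. There is an $r>0$ such that, for all large $n$, every law on $\mathcal A_n$ in $B_{2r}(\mu)$ has $H_n>M$. Otherwise we could find $n_k\to\infty$ and $\nu^k\to\mu$ with $H_{n_k}(\nu^k)\le M$. Then $Q_{\nu^k}\to Q_\mu$, and

$$\operatorname{dist}(q_{\nu^k},Q_{\nu^k})\le\Delta_{n_k}(Q_{\nu^k})\to0.$$

Lower semicontinuity would give $H(\mu)\le M$, a contradiction.

Fix a large $n$, sum Lemma 1 over the types in $B_{2r}(\mu)$, and use (10). This gives

$$\limsup_{N\to\infty}\frac1N\ln\mathbb P(\mu_N\in B_r(\mu))\le-M. \tag{12}$$

*Lower bound.* Let $H(\mu)<M<\infty$ and $r>0$. Take $n$ so large that (10) holds and the law $\nu^n$ of Lemma 3 lies in $B_r(\mu)$. As $N\to\infty$, approximate $\nu^n$ by types carried by its support. The law $q_{\nu^n}$ is positive on that support, and $\nu\mapsto q_\nu$ is continuous. Hence the values of $H_n$ at these types converge to $H_n(\nu^n)\le H(\mu)$. Lemma 1 and (10) give

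$$\mathbb P(\mu_N\in B_{2r}(\mu))\ge e^{-N(H(\mu)+o(1))}-e^{-MN}. \tag{13}$$

Equation (13) proves the lower bound for open sets. Equation (12) and a finite cover prove the upper bound for compact sets, and (5) extends it to closed sets. The function $H$ is lower semicontinuous because $Q_\mu$ is continuous. Finally, if $M'<M$, the lower bound on the open set $\mathcal K^c$ and (5) show that $\{H\le M'\}\subset\mathcal K$. The level sets are therefore compact. ∎

***Effective action.–*** As in the derivation of [2], the effective action at large $N$ is the Legendre transform of

$$W_\infty(\ell)=\lim_{N\to\infty}\frac1N\ln\mathbb E\,e^{\sum_i\ell(x_i)}.$$

We take $\ell$ bounded and continuous on $\mathcal C$.

**Corollary.** *Under the assumptions of Theorem 1, this limit exists. If $W_\infty$ has Gateaux derivative $\mu$ at $\ell$, then*

$$H(\mu)=\int\ell\,d\mu-W_\infty(\ell).$$

*If $H$ is convex, then $H(\mu)=\sup_\ell[\int\ell\,d\mu-W_\infty(\ell)]$ for every $\mu$.*

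*Proof.* Varadhan's lemma for a bounded continuous functional [11, Theorem 4.3.1] gives $W_\infty(\ell)=\max_\nu[\int\ell\,d\nu-H(\nu)]$. The maximum is attained because $H$ is good. Any maximizer $\nu$ satisfies

$$W_\infty(\ell+s\ell')\ge W_\infty(\ell)+s\int\ell'\,d\nu$$

for all real $s$ and all bounded continuous $\ell'$. It therefore equals the derivative $\mu$. The last claim holds because a lower semicontinuous convex function is its own double Legendre transform. ∎

The first identity needs no convexity and applies whenever the equation $\mu=W_\infty'(\ell)$ of [2] has such a solution. The global identity does need convexity, which can fail (Appendix C2).

***Multiple Populations.–*** Let $\mu_N^\alpha$ be the empirical measure of population $\alpha$. For a tuple $\boldsymbol\mu=(\mu^\alpha)$, let $Q^\alpha_{\boldsymbol\mu}$ be the law of $\tau_\alpha\dot x=-U_\alpha'(x)+h+\xi^\alpha$. Here $h$ is independent and centered Gaussian with covariance

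$$\sum_\beta g_{\alpha\beta}^2\,C_{\mu^\beta}. \tag{14}$$

**Theorem 2.** *Let $\phi$ be bounded and continuous, and let $N_\alpha/N\to\gamma_\alpha>0$ for finitely many populations, where $N=\sum_\alpha N_\alpha$. Assume that all populations satisfy (L), or that all satisfy (N). For every finite $T$, the tuple $(\mu_N^\alpha)$ satisfies a large deviation principle under $\mathbb P$, with speed $N$ and good rate function*

$$H(\boldsymbol\mu)=\sum_\alpha\gamma_\alpha\,\mathrm{KL}(\mu^\alpha\,\|\,Q^\alpha_{\boldsymbol\mu}).$$

*Proof.* Divide each equation by its $\tau_\alpha$, and give each population its own map $\Psi_\alpha$. Under (L), the three lemmas extend as follows.

In Lemma 1, the inputs for a fixed $b$ remain independent, with covariance (14) evaluated at the types of $b$. A tuple of types $\boldsymbol\nu$ thus has probability $\exp[-\sum_\alpha N_\alpha\mathrm{KL}(\nu^\alpha\|q^\alpha_{\boldsymbol\nu})]$, up to a polynomial factor.

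In Lemma 2, let $\Omega$ be a disjoint union of parts $\Omega_\alpha$, and use $\Psi_\alpha$ on $\Omega_\alpha$. The parts have mass $N_\alpha/N$ in the finite network and $\gamma_\alpha$ in the infinite one. These masses are bounded below, so the same $L^2$ estimate controls each population.

In Lemma 3, take $\mathfrak H=\bigoplus_\beta(L^2(\mu^\beta)\oplus\ell^2(\mathbb N))$ and one copy $(\Omega_\alpha,\lambda_\alpha,Z^\alpha)$ per population. Drive $X^\alpha$ by $\sum_\beta g_{\alpha\beta}Z^\alpha(v_t^\beta)$, and define $\rho_\alpha$ by the density $d\mu^\alpha/dQ^\alpha_{\boldsymbol\mu}$ at $X^\alpha$. Let $V_\beta$ map $L^2(\rho_\beta)$ into the $\beta$-th summand as before, and set

$$(\mathcal JF)^\alpha=\sum_\beta g_{\alpha\beta}Z^\alpha(V_\beta F^\beta).$$

Each term is bounded by the argument for (11). Orthogonality of the summands produces the covariance (14). Data processing on $\Omega_\alpha$ then bounds the cost of each rounded population by $\mathrm{KL}(\mu^\alpha\|Q^\alpha_{\boldsymbol\mu})$.

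Appendix A applies to each population, since all coupling variances are $O(1/N)$. The proof of Theorem 1 now applies to tuples. Under (N), Appendix B applies with the noise $D_\alpha$ in the Girsanov density of population $\alpha$, and with $\min_\alpha D_\alpha$ in the estimates. ∎

The corollary and its proof carry over with $\sum_\alpha\gamma_\alpha\int\ell^\alpha d\mu^\alpha$ in place of $\int\ell\,d\mu$.

***Discussion.–*** The divergence (2) comes from the multinomial count in Lemma 1. Its reference measure depends on $\mu$ because each candidate outcome fixes the covariance of its own inputs. Lemma 2 transfers the count to the original dynamics, and a second use of it, in Lemma 3, supplies the lower bound. No restriction on $T$ arises.

Several ingredients have precedents. Averaging row by row and freezing the interaction on a time grid go back to [3], and (8) is a finite-alphabet counterpart of the density formula there. A Gronwall comparison with time-frozen dynamics on $\{\|J\|\le R\}$ is used in [12]. The Gaussian field indexed by $L^2(\mu)$ appears in [4,6], and the entropy form of the rate function appears in [6]. Solving a particle system and its limit by one equation on a general probability space is Tanaka's idea [13]. Operators on probability spaces serve as limits of matrices in [14]. The steps we believe to be new are the reduction to an exact count of types and the use of finite entropy to construct the bounded operator in Lemma 3.

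Some restriction on $\phi$ is unavoidable. For the threshold-linear function, one very active unit can drive all others while remaining invisible in the limiting empirical measure, and (2) is then false (Appendix C1). We have not determined which unbounded functions are admissible. We also do not treat correlated couplings [7], delays [6], or the fluctuation formulas of [2].

---

# Supplemental Material

## A. Basic Estimates (Condition L)

### 1. Solution Map

Consider the equation $x(t)=y(t)-\int_0^tU'(x)$ for a continuous driver $y$. Let $x,x'$ solve it with drivers $y,y'$, and put $z=x-x'$.

Suppose $z(s)>0$ for some $s\le t$. Integrate from the last zero of $z$ before $s$, or from time zero if there is none. On that interval, semiconvexity gives $U'(x)-U'(x')\ge-\kappa z$. Together with the same argument for $-z$, this yields

$$|z(s)|\le2\|y-y'\|_t+\kappa\int_0^s|z|.$$

By Gronwall's inequality,

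$$\|x-x'\|_t\le2e^{\kappa T}\|y-y'\|_t. \tag{15}$$

For a $C^1$ driver starting in $I$, Peano's theorem gives a local solution. It cannot reach a finite endpoint, where $U'$ diverges and repels it. It cannot escape to infinity, because the outward drift grows at most linearly. Such drivers are dense among those starting in $\bar I$. The solution map therefore extends to a map $S$ on all drivers starting in $\bar I$, still satisfying (15).

Set $\Psi(w,h)=S(w+\int_0^\cdot h)$. Then (4) holds with $c=2e^{\kappa T}$, and Picard iteration gives a unique solution of the network equation.

If $I=\mathbb R$, passing to the limit shows that $S(y)$ solves the integral equation. For general $I$, it agrees by (15) with any solution that stays in $I$. If a solution reaches an endpoint, we take $S$ as its continuation.

### 2. Continuity

If $\nu\to\mu$, then $C_\nu\to C_\mu$ pointwise and boundedly. The Gaussian processes $\int_0^\cdot h$ therefore converge in finite-dimensional distributions. They are tight by Kolmogorov's criterion, since

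$$\mathbb E\Big|\int_s^th\Big|^2\le g^2\|\phi\|_\infty^2|t-s|^2.$$

As $w$ is independent of $h$ and $S$ is continuous, $Q_\nu\to Q_\mu$.

### 3. Exponential Tightness

The unit sphere in $\mathbb R^N$ has a $1/4$-net with at most $9^N$ points. The norm $\|J\|$ is at most twice the maximum of $\langle v,Jv'\rangle$ over this net. Hence

$$\mathbb P(\|J\|>R)\le81^Ne^{-NR^2/(8g^2)}.$$

Empirical measures of i.i.d. variables in a Polish space are exponentially tight: for each $M$, they lie in a fixed compact set with probability at least $1-e^{-MN}$ for large $N$ [11, Lemma 6.2.6]. We apply this to the $w_i$.

On $\{\|J\|\le R\}$, the inputs $h_i=(J\phi(x))_i$ satisfy

$$\frac1N\sum_i\int_0^Th_i^2\le R^2T\|\phi\|_\infty^2.$$

Primitives of an $L^2$-bounded set are relatively compact in $\mathcal C$. By Markov's inequality, for each $\varepsilon$, all but a fraction $\varepsilon$ of the paths $\int_0^\cdot h_i$ lie in a compact set independent of $N$. The same holds for the $w_i$ on the event above. Since $S$ is continuous, $\mu_N$ lies in a fixed tight family, whose closure we take as $\mathcal K$. This proves (5).

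## B. General Potentials and Transfer Functions (Condition N)

With noise, a change of measure replaces Lemmas 2 and 3. The tools in this appendix, Hölder's inequality and a coupling of Gaussian inputs, are those of [3,6].

### 1. Product Formula

Given $J$, Girsanov's theorem shows that a network with bounded adapted inputs $h_i$ has a unique law $P_h$. Its density with respect to the uncoupled law is

$$\exp\sum_i\Big(\frac1{2D}\int h_i\,dw_i-\frac1{4D}\int h_i^2\,dt\Big),$$

where $w_i=x_i+\int_0^\cdot U'(x_i)$. The same formula applies to deterministic inputs in $L^2$.

The original network has $h=J\phi(x)$. The rounded network has $h=J\phi(a)$ with $a_i=\pi(x_i,u_i)$. On $\{a=b\}$, its density equals that for the deterministic input $J\phi(b)$. Averaging over the independent rows gives (8), and hence Lemma 1.

### 2. Comparison of Networks

Suppose $\sum_i\int(h_i-h_i')^2\le4DK$ on an event $E$. For $p>1$, the variable $(dP_h/dP_{h'})^p$ is bounded on $E$ by $e^{p(p-1)K}$ times an exponential martingale. Hölder's inequality gives

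$$P_h(E)\le e^{(p-1)K}P_{h'}(E)^{1-1/p}. \tag{16}$$

By Jensen's inequality, this remains true after averaging over $J$.

First take $h'=0$ and $p=2$. On $\{\|J\|\le R\}$ we may take $K=O(N)$, uniformly in $n$. Exponential tightness of the uncoupled units then gives (5) for both networks, with the same $R$ and $\mathcal K$ for all $n$.

Next compare $J\phi(x)$ with $J\phi(a)$. The family $\mathcal K$ is tight, and $\phi$ is bounded and uniformly continuous on bounded sets. On $G$, we may therefore take $K=\varepsilon_nN$ with $\varepsilon_n\to0$. Also, $\operatorname{dist}(\mu_N,\nu_N)\le\max_{\mathcal K}\Delta_n$ on $G$.

Fix $\theta\in(0,1)$ and take $p=1/\theta$. For large $n$, both inequalities in (10) then hold with the probability $P$ on the right replaced by $e^{\theta N}P^{1-\theta}$.

### 3. Continuity and Approximation of the Cost

Let $\nu\to\mu$, and couple $x\sim\mu$ and $x'\sim\nu$ so that $\mathbb E\,d_T(x,x')\to0$. Choose jointly centered Gaussian inputs $(h,h')$ with the same second moments as $(g\phi(x),g\phi(x'))$. Then $\sup_t\mathbb E(h(t)-h'(t))^2\to0$.

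Both $Q_\mu$ and $Q_\nu$ are equivalent to the uncoupled law. For $p>1$, joint convexity of $(y,z)\mapsto y^pz^{1-p}$ gives

$$\Lambda_p:=\int\Big(\frac{dQ_\mu}{dQ_\nu}\Big)^pdQ_\nu\le\mathbb E\exp\Big(\frac{p(p-1)}{4D}\int_0^T(h-h')^2\Big)\longrightarrow1.$$

The limit follows from Jensen's inequality in time and the Gaussian moment formula. Taking $p=2$ shows that $Q_\nu\to Q_\mu$ in total variation.

If $H(\mu)<\infty$, apply (3) to $(p-1)\ln(dQ_\mu/dQ_\nu)$, with the laws $\mu$ and $Q_\mu$. This gives

$$\mathrm{KL}(\mu\|Q_\nu)\le H(\mu)+\frac{H(\mu)+\ln\Lambda_p}{p-1}.$$

Let $\nu^n$ be the law of $\pi(x,u)$ for $x\sim\mu$. Then $\nu^n\to\mu$, and data processing gives $H_n(\nu^n)\le\mathrm{KL}(\mu\|Q_{\nu^n})$. Letting $n\to\infty$ and then $p\to\infty$ yields $\limsup_nH_n(\nu^n)\le H(\mu)$.

The proof of Theorem 1 now applies. It gives the upper exponent $-(1-\theta)M+\theta$ and the lower exponent $-(H(\mu)+2\theta)/(1-\theta)$. The radius $r$ does not depend on $\theta$, so we conclude by letting $\theta\to0$.

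## C. Role of the Assumptions

### 1. An Unbounded Transfer Function

Take $\phi(x)=\max(x,0)$, $U=0$, $g=T=1$, standard normal initial values, and any $D\ge0$. Choose a compact set $\Gamma_0$ of nonpositive paths with $\mathbb P(w\in\Gamma_0)>0$. For $s\ge1$, consider the event that

- $\sqrt{sN}\le w_1(t)\le3\sqrt{sN}$ for all $t$, and $0\le J_{11}\le1$;
- $w_i\in\Gamma_0$ and $-2\sqrt s\le\sqrt NJ_{i1}\le-\sqrt s$ for all $i\ge2$.

For large $N$, its probability is at least $e^{-CsN}$, with $C$ independent of $s$.

On this event, $\sqrt{sN}\le x_1\le3e\sqrt{sN}$. All other units stay nonpositive and receive inputs in $[-6es,-s]$. Their paths thus lie in a fixed compact set $\Gamma$ of nonpositive paths with $x(1)\le-s$.

Any law $\mu$ carried by $\Gamma$ has $C_\mu=0$, so $Q_\mu$ is the law of $w$. Therefore

$$H(\mu)\ge-\ln\mathbb P(w(1)\le-s)\ge\frac{s^2}{2+4D}.$$

These laws form a compact set, and $\mu_N$ is within $1/N$ of it on our event. If (12) held at each of them, a finite cover would give $s^2/(2+4D)\le Cs$. This is false for large $s$, so (2) is not the rate function of this network.

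### 2. A Nonconvex Rate Function

Take $D=0$, $U=x^2/2$, $\phi=\tanh$, and $g>0$, with initial values $0$ and $1$ equally likely. The point mass $\mu_0$ at the zero path has $H(\mu_0)=\ln2$. Since a good rate function attains its infimum zero, there is also a law $\bar\mu=Q_{\bar\mu}$.

The midpoint $\mu=(\mu_0+\bar\mu)/2$ has $C_\mu(0,0)>0$. Its Gaussian input is then almost surely not identically zero, so $Q_\mu$ gives the zero path no mass. But $\mu$ gives that path mass at least $1/2$. Hence $H(\mu)=\infty$, although $H$ is finite at both endpoints. This rate function is not convex, and so it is not the Legendre transform of any functional.
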